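# On the number of rank-one terms in set-semidefinite representations over intersections of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic problem over a compact set $K\subseteq\mathbb R^n$ can be written as a linear problem over the cone generated by the matrices $\binom1x\binom1x^\top$ with $x\in K$. We ask how many generators are needed to write an element of this cone when $K$ is given by few quadratic constraints. Carathéodory's theorem gives the bound $(n+1)(n+2)/2$, and for one ellipsoid $n+1$ terms suffice. We prove that an intersection of two ellipsoids can require $3n^2/16-O(n)$ terms, and that an intersection of five ellipsoids can require Carathéodory's number up to $O(n)$. The proof produces two-trust-region problems with a finite set of $n^2/4-O(n)$ global minimizers, which is the largest possible order. For these instances every self-concordant barrier of the cone has parameter at least $3n^2/16-O(n)$.

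**Keywords** Set-semidefinite cone · Carathéodory number · cp-rank · Two-trust-region problem · Determinantal representation

## 1 Introduction

Burer [5] expressed nonconvex quadratic programs over the nonnegative orthant as linear programs over the completely positive cone. Eichfelder and Povh [9] replaced the orthant by a general set $K\subseteq\mathbb R^n$, and the completely positive cone by the dual $C^*_{1\times K}$ of a set-semidefinite cone. Unbounded sets need additional assumptions, see [7]. We consider only compact sets. Then $C^*_{1\times K}$ consists of the finite sums

$$Y=\sum_i\alpha_i\binom1{x^i}\binom1{x^i}^{\!\top},\qquad \alpha_i>0,\quad x^i\in K. \tag{1}$$

Such a decomposition turns a solution of the conic problem back into solutions of the quadratic problem.

Two very different lengths of (1) appear in [9]. For an arbitrary set, Carathéodory's theorem gives $(n+1)(n+2)/2$ terms. For one quadratic constraint, the decomposition of Sturm and Zhang [18] gives $n+1$ terms. Does the length stay linear in $n$ as long as the number of quadratic constraints is fixed?

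We show that it does not, even for two strictly convex constraints. Let $c_k(n)$ be the largest number of terms that can be necessary in (1) when $K$ is an intersection of $k$ ellipsoids in $\mathbb R^n$. Whereas $c_1(n)=n+1$, we prove

$$c_2(n)\ge 12r^2+2r\quad\Big(n\ge7,\ r=\Big\lfloor\frac{n+1}8\Big\rfloor\Big),\qquad c_5(n)\ge\binom{n-7}2\quad(n\ge9).$$

Hence $c_k(n)=\Theta(n^2)$ for every $k\ge2$, and $c_k(n)=n^2/2+O(n)$ for every $k\ge5$. The first bound comes from a two-trust-region problem, also called a CDT problem, with exactly $16r^2$ global minimizers. Such problems can nevertheless be solved to any given accuracy in polynomial time [3].

Quadratic lower bounds are known for the cp-rank. It corresponds to a simplex $K$, so the number of constraints grows with $n$. Bomze, Schachinger and Ullrich [4] showed that the maximal cp-rank is asymptotic to $n^2/2$; see Lavi [13] for recent work. As in these papers and in the work of di Dio and Kummer [8] on moment problems, we obtain lower bounds from the zeros of a nonnegative function. Over the complex numbers, two constraints still allow decompositions with $\operatorname{rank}Y$ terms [12]. We know of no earlier superlinear lower bound for a fixed number of ellipsoids.

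The closest geometric result is due to Degtyarev, Itenberg and Kharlamov [6]. They used determinantal representations of plane curves to obtain intersections of three real quadrics with $n^2/4+O(n)$ connected components. We also work with such curves, but our purpose requires more. The components have to be points, all of them have to be global minimizers of one problem, and their dyadic products have to span a space of quadratic dimension.

### 1.1 Notation

We write $\mathscr S^m$ for the real symmetric $m\times m$ matrices, and $\hat x=\binom1x$. An *ellipsoid* is a set $\{x:g(x)\le0\}$, where $g$ is a strictly convex quadratic function that takes a negative value.

For a nonempty compact set $K$, the *$K$-rank* of $Y\in C^*_{1\times K}$ is the least number of terms in (1), and $c(K)$ is the largest $K$-rank. The number $c_k(n)$ is the maximum of $c(K)$ over all intersections $K\subseteq\mathbb R^n$ of $k$ ellipsoids with a common interior point. Since ellipsoids may be repeated,

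$$c_1(n)\le c_2(n)\le\dots\le\frac{(n+1)(n+2)}2. \tag{2}$$

A *net* is a linear map $P:\mathbb R^3\to\mathscr S^m$, with argument $\lambda=(\lambda_0,\lambda_1,\lambda_2)$. A ternary form $F$ is *nonsingular* if $\nabla F$ has no zero in $\mathbb C^3\setminus\{0\}$. Such a form is irreducible.

### 1.2 Technical preliminaries

The first lemma is the standard argument of [4,8,13].

**Lemma 1** *Let $f$ be a quadratic function that is nonnegative on the compact set $K$, and let $Z=\{x\in K:f(x)=0\}$. The convex cone $\Phi$ generated by $\{\hat x\hat x^\top:x\in Z\}$ is a face of $C^*_{1\times K}$, and every decomposition (1) of a matrix in $\Phi$ uses only points of $Z$. If $Z$ is finite, then $c(K)\ge\dim\Phi$.*

*Proof* Write $f(x)=\langle A,\hat x\hat x^\top\rangle$. For $Y$ as in (1), the number $\langle A,Y\rangle=\sum_i\alpha_if(x^i)$ is nonnegative, and it vanishes exactly when all $x^i$ lie in $Z$. This proves the first two claims. If $Z$ is finite, the matrices of $\Phi$ with $K$-rank below $\dim\Phi$ lie in finitely many proper subspaces of $\operatorname{span}\Phi$. These subspaces do not cover $\Phi$. ∎

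The next lemma turns a suitable system of $k+1$ quadratic equations into an optimization problem over $k$ ellipsoids.

**Lemma 2** *Let $k\ge2$, let $\lambda\mapsto q_\lambda$ be a linear map from $\mathbb R^{k+1}$ to the quadratic functions on $\mathbb R^n$, and let $Z$ be the common zero set of all $q_\lambda$. Suppose that a vector $\mu$, a linear form $\nu$ and a compact set $\Lambda\subseteq\mathbb R^{k+1}$ satisfy:*

*(a) $q_\mu$ is strictly convex and takes a negative value;*

*(b) $\nu(\mu)=0$ and $\nu>0$ on $\Lambda$;*

*(c) for every $x\in\mathbb R^n$ there is $\lambda\in\Lambda$ with $q_\lambda(x)\ge0$.*

*Then there are an intersection $K$ of $k$ ellipsoids with a common interior point and a strictly concave quadratic function $f$ such that $f\ge0$ on $K$ and $\{x\in K:f(x)=0\}=Z$.*

*Proof* Choose a basis $\mu_1,\dots,\mu_k$ of $\ker\nu$ whose average is $\mu$. We take it so close to $\mu$ that the functions $q_{\mu_i}$ are strictly convex and negative at a common point. Put $K=\{x:q_{\mu_i}(x)\le0,\ i=1,\dots,k\}$.

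Choose $\mu_0$ with $\nu(\mu_0)=1$. There are linear forms $a_i$ such that, for all $\lambda$ and all $\gamma\in\mathbb R$,

$$\lambda=\nu(\lambda)(\mu_0-\gamma\mu)+\sum_{i=1}^k\Big(a_i(\lambda)+\frac{\gamma\nu(\lambda)}k\Big)\mu_i .$$

For large $\gamma$, all $k+1$ coefficients are positive on $\Lambda$ and $f=q_{\mu_0-\gamma\mu}$ is strictly concave.

Let $x\in K$ and $f(x)\le0$. By (c), a combination of the nonpositive numbers $f(x),q_{\mu_1}(x),\dots,q_{\mu_k}(x)$ with positive coefficients is nonnegative. So all these numbers vanish, and $x\in Z$. Conversely, $Z\subseteq K$ and $f$ vanishes on $Z$. ∎

*Example 3* Let $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$. For polynomials $p(T)$ of degree at most two put

$$q_p(x)=\sum_{j=1}^{n-1}p(j)w_j^2-p(t).$$

Take $\mu=n^2-T^2$, $\nu(p)=p(n)+p(-n)$ and $\Lambda=\{(aT+b)^2:a^2+b^2=1\}$. Conditions (a) and (b) are clear, and (c) holds with a multiple of $(T-t)^2$.

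The polynomials $p=1$ and $p=(T-t)^2$ show that $Z$ consists of the $2n-2$ points $(j,\pm e_j)$. Their dyadic products are linearly independent, as the entries $w_j$ and $w_j^2$ show. Thus $c_2(n)\ge2n-2$.

To get beyond linear growth we use plane curves. We need the theorem of Helton and Vinnikov [11] in the form given in [15].

**Theorem 4** *Let $F$ be a real ternary form of degree $m$ with $F(1,0,0)=1$. Suppose that $s\mapsto F(s,\cos\theta,\sin\theta)$ has only real roots for every $\theta$. Then $F=\det R$ for a net $R:\mathbb R^3\to\mathscr S^m$ with $R(1,0,0)=I$.*

For a net $P$ and $F=\det P$ we have $\nabla F(p)^\top\lambda=\operatorname{trace}(\operatorname{adj}P(p)\,P(\lambda))$. So if $F(p)=0$ and $\nabla F(p)\ne0$, then the kernel of $P(p)$ is spanned by a single vector $u$, and

$$\lambda\mapsto u^\top P(\lambda)u\quad\text{is a nonzero multiple of}\quad\lambda\mapsto\nabla F(p)^\top\lambda. \tag{3}$$

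The last preliminary result will bound the dimension of our face. It uses the classical line bundle of a determinantal representation, see [2]. The count at the end of the proof is a case of Max Noether's bound for plane curves, see [10].

**Lemma 5** *Let $P,R$ be nets of size $m$ with the same nonsingular determinant $F$, and let $\Gamma\subseteq\mathbb P^2(\mathbb C)$ be the curve $F=0$. Suppose that a form of degree $e\le m$ meets $\Gamma$ in a set $D$ of $me$ distinct real points. For $p\in D$ let $u_p$ and $v_p$ span the kernels of $P(p)$ and $R(p)$. Then*

$$\dim\operatorname{span}\{u_pv_p^\top:p\in D\}\ge\sum_{j=0}^{e-1}(m-j).$$

*Proof* We may compute the dimension over $\mathbb C$. Consider the exact sequence

$$0\to\mathcal O_{\mathbb P^2}(-1)^m\xrightarrow{\,P\,}\mathcal O_{\mathbb P^2}^m\to\mathcal L_P\to0 .$$

Since $P$ has corank one along $\Gamma$, the cokernel $\mathcal L_P$ is a line bundle on $\Gamma$. Its fibre at $p\in D$ is identified with $\mathbb C$ by $a\mapsto u_p^\top a$. The sequence gives

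$$H^0(\mathcal L_P)=\mathbb C^m,\qquad H^0(\mathcal L_P(-1))=H^1(\mathcal L_P(-1))=0 .$$

As $\Gamma$ has genus $(m-1)(m-2)/2$, the Riemann–Roch theorem yields $\deg\mathcal L_P=m(m-1)/2$. The same holds for $\mathcal L_R$. Hence $\mathcal M=\mathcal L_P\otimes\mathcal L_R$ has degree $m(m-1)$, and $h^0(\mathcal M)=m(m+1)/2$.

Tensoring with $\mathcal L_R$ gives an exact sequence $\mathcal L_R(-1)^m\to\mathcal L_R^m\to\mathcal M\to0$ on $\Gamma$. The kernel of the map onto $\mathcal M$ is a quotient of $\mathcal L_R(-1)^m$, so its first cohomology vanishes. Therefore $\mathbb C^m\otimes\mathbb C^m\to H^0(\mathcal M)$ is surjective. The section given by a matrix $A$ has the value $u_p^\top Av_p$ at $p$. So the dimension in question is the rank of the restriction of $H^0(\mathcal M)$ to $D$, which is

$$h^0(\mathcal M)-h^0(\mathcal M(-e))=\sum_{j=0}^{e-1}a_j,\qquad a_j:=h^0(\mathcal M(-j))-h^0(\mathcal M(-j-1)).$$

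We claim that

$$a_{j+1}>0\quad\Longrightarrow\quad a_j\ge\min\{m,\ a_{j+1}+1\}. \tag{4}$$

Take a nonzero section $\sigma$ of $\mathcal M(-j-1)$ and a line that meets $\Gamma$ in $m$ distinct points, none of them a zero of $\sigma$. Restricting $H^0(\mathcal M(-i))$ to these points gives a space $V_i\subseteq\mathbb C^m$ of dimension $a_i$. Let $t$ be an affine coordinate on the line that is finite at the $m$ points. Multiplication by linear forms gives $V_{j+1}+tV_{j+1}\subseteq V_j$.

If $tV_{j+1}\not\subseteq V_{j+1}$, then $a_j>a_{j+1}$. Otherwise $V_{j+1}$ contains $\sigma,t\sigma,\dots,t^{m-1}\sigma$, which span $\mathbb C^m$, and so $a_j=m$. This proves (4).

If $a_j\ge m-j$ for all $j<e$, we are done. Otherwise $a_j<m-j$ for some $j<e$, and (4) gives $a_i\le\max\{0,m-i\}$ for all $i\ge e$. The assertion then follows from $\sum_{i\ge0}a_i=m(m+1)/2$. ∎

## 2 Set-semidefinite cones over two ellipsoids

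Throughout this section $n\ge7$, $r=\lfloor(n+1)/8\rfloor$, $m=4r$ and

$$J=\operatorname{Diag}(-1,-1,1,\dots,1)\in\mathscr S^m .$$

We construct two nets of size $m$ whose determinantal curves touch in $8r^2$ points. Each point of contact will give two minimizers.

Along a closed loop of multipliers, the first net has one negative direction, and this direction comes back with the opposite sign. Such loops are familiar from Agrachev's theory of quadratic systems, see [1]. The loop will also oscillate about a conic, as in Hilbert's construction of real plane curves.

**Lemma 6** *There are a net $P$ with $P(1,0,0)=J$ and continuous maps $\tau:\mathbb R\to(\frac34,\frac54)$ and $u:\mathbb R\to\mathbb R^m$ with the following properties, where $F=\det P$ and $\lambda(\theta)=(\tau(\theta),\cos\theta,\sin\theta)$.*

*(i) The form $F$ is nonsingular. For each $\theta$ the polynomial $F(s,\cos\theta,\sin\theta)$ has $m$ distinct real roots, and the largest is $\tau(\theta)$.*

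*(ii) We have $P(\lambda(\theta))u(\theta)=0$, $\ u(\theta)^\top Ju(\theta)=-1$ and $u(\theta+2\pi)=-u(\theta)$.*

*(iii) There is a $J$-orthogonal decomposition $\mathbb R^m=\mathbb Ru(\theta)\oplus\mathbb Ru(\theta+\pi)\oplus W(\theta)$. For $z=\alpha u(\theta)+\beta u(\theta+\pi)+z'$ with $z'\in W(\theta)$ and for $s\ge\frac12$,*

$$z^\top P(s,\cos\theta,\sin\theta)z=(\tau(\theta)-s)\alpha^2-(s+\tau(\theta+\pi))\beta^2+\omega_{s,\theta}(z'), \tag{5}$$

*where $\omega_{s,\theta}$ is a positive definite quadratic form on $W(\theta)$.*

*(iv) There is a real form $h$ of degree $2r$ with $h(1,0,0)=1$ that meets the curve $F=0$ in exactly $8r^2$ points, all of the form $\lambda(\theta)$.*

*Proof* We write a net with $P(1,0,0)=J$ as $P(s,\cos\theta,\sin\theta)=sJ+B(\theta)$, where $B(\theta)=B_1\cos\theta+B_2\sin\theta$. The roots in (i) are the eigenvalues of $-JB(\theta)$. This matrix is self-adjoint with respect to $J$.

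Identify $\mathbb R^m$ with $\mathbb C^\ell$, $\ell=2r$, so that $z^\top Jz=-|z_1|^2+\sum_{j\ge2}|z_j|^2$. For $\eta\ge0$ define a net $P^\eta$ by

$$z^\top B^\eta(\theta)z=\operatorname{Re}\Big(e^{i\theta}\Big(z_1^2+2\eta\sum_{j=1}^{\ell-1}\bar z_jz_{j+1}+\eta\bar z_\ell^{\,2}\Big)\Big).$$

*Step 1: nets close to $P^0$.* The matrix $-JB^0(\theta)$ has the simple eigenvalues $1$ and $-1$, and it vanishes on $\{z_1=0\}$. An eigenvector for $1$ is $(e^{-i\theta/2},0,\dots,0)$. By compactness in $\theta$, the following holds for all nets in a small open neighbourhood $\mathcal U$ of $P^0$.

The matrix $-JB(\theta)$ has a simple real eigenvalue $\tau(\theta)\in(\frac34,\frac54)$, which depends continuously on $\theta$ and on the net. Since $B(\theta+\pi)=-B(\theta)$, it also has the simple eigenvalue $-\tau(\theta+\pi)$. The other eigenvalues have modulus below $\frac14$. Let $u(\theta)$ be the eigenvector for $\tau(\theta)$ that satisfies $u(\theta)^\top Ju(\theta)=-1$ and is close to $(e^{-i\theta/2},0,\dots,0)$. It is continuous in $\theta$, and (ii) holds.

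The invariant subspace $W(\theta)$ of the small eigenvalues is close to $\{z_1=0\}$, so $J$ is positive definite on it. Hence $-JB(\theta)$ is diagonalizable with real eigenvalues, and $sJ+B(\theta)$ is positive definite on $W(\theta)$ for $s\ge\frac12$. Eigenspaces of distinct eigenvalues are orthogonal for both $J$ and $B(\theta)$. This gives (iii).

*Step 2: oscillation.* Fix a small $\eta>0$ with $P^\eta\in\mathcal U$. The substitution $z_j=e^{-i(j-1/2)\theta}y_j$ preserves $J$ and turns $z^\top B^\eta(\theta)z$ into

$$\operatorname{Re}\Big(y_1^2+2\eta\sum_{j=1}^{\ell-1}\bar y_jy_{j+1}+\eta e^{im\theta}\bar y_\ell^{\,2}\Big).$$

So the function $\tau$ of $P^\eta$ has period $2\pi/m$.

If $e^{im\theta}=\pm1$, the matrix $sJ+B^\eta(\theta)$ splits into two tridiagonal blocks, belonging to $\operatorname{Re}y$ and $\operatorname{Im}y$. Their entries next to the diagonal equal $\eta$, and their diagonals are

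$$(1-s,\ s,\dots,s,\ s\pm\eta)\qquad\text{and}\qquad(-1-s,\ s,\dots,s,\ s\mp\eta).$$

As $\eta$ is small, the second block is nonsingular for $s\in(\frac34,\frac54)$.

Suppose that $\tau(0)=\tau(\pi/m)=s$. Then the first block is singular for both signs. Subtracting the two determinants shows that its leading principal minor of order $\ell-1$ vanishes as well. The three-term recurrence for these minors then makes all of them vanish, including the minor of order zero, which equals $1$. This contradiction shows that $\tau(0)\ne\tau(\pi/m)$.

Choose distinct numbers $b_1,\dots,b_r$ strictly between these two values. For each $i$, the signs of $\tau(j\pi/m)-b_i$ alternate for $j=0,\dots,2m$.

*Step 3: a nonsingular determinant.* The hypersurface of singular complex symmetric matrices is smooth outside the matrices of corank at least two, and these have codimension three among all symmetric matrices. By Bertini's theorem, a general complex net has a nonsingular determinant. After a complex congruence, its value at $(1,0,0)$ is $J$. So the pairs $(B_1,B_2)$ with nonsingular $F$ form a nonempty Zariski open set, and its real points are dense in $\mathscr S^m\times\mathscr S^m$.

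Choose such a net $P\in\mathcal U$ so close to $P^\eta$ that the sign alternations persist. Its kernels have dimension at most one, and $-JB(\theta)$ is diagonalizable. Hence all eigenvalues are simple, which proves (i).

Finally put

$$h(\lambda)=\prod_{i=1}^r\big(\lambda_0^2-b_i^2(\lambda_1^2+\lambda_2^2)\big).$$

Each equation $\tau(\theta)=b_i$ has at least $2m$ solutions in $[0,2\pi)$. They give $2mr=8r^2$ projectively distinct common zeros $\lambda(\theta)$ of $F$ and $h$. Since $F$ is irreducible, Bézout's theorem excludes further ones. ∎

We fix these objects. Let $D$ be the set of the $8r^2$ vectors $\lambda(\theta)$, $\theta\in[0,2\pi)$, from (iv), and write $u_p=u(\theta)$ for $p=\lambda(\theta)\in D$.

**Lemma 7** *There is a net $R$ of size $m$ with $R(1,0,0)=I$ such that:*

*(i) $R(\lambda(\theta))$ is positive semidefinite for all $\theta$, and singular exactly when $\lambda(\theta)\in D$;*

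*(ii) for $p\in D$ the kernel of $R(p)$ is spanned by a unit vector $v_p$, and $u_p^\top P(\lambda)u_p+v_p^\top R(\lambda)v_p=0$ for all $\lambda$;*

*(iii) the matrices $u_pv_p^\top$, $p\in D$, span a space of dimension at least $6r^2+r$.*

*Proof* Put $F_\varepsilon=(F+\varepsilon h^2)/(1+\varepsilon)$. This is a form of degree $m$ with $F_\varepsilon(1,0,0)=1$. By Lemma 6(i) and compactness, $F_\varepsilon(s,\cos\theta,\sin\theta)$ has only real roots for all $\theta$ and all small $\varepsilon>0$. Theorem 4 gives nets $R_\varepsilon$ with $\det R_\varepsilon=F_\varepsilon$ and $R_\varepsilon(1,0,0)=I$.

For $s>\tau(\theta)$ we have $F(s,\cos\theta,\sin\theta)>0$, and hence $F_\varepsilon(s,\cos\theta,\sin\theta)>0$. The eigenvalues of $R_\varepsilon(\lambda(\theta))$ are the numbers $\tau(\theta)-s$, where $s$ runs through the roots of the latter polynomial. They are therefore nonnegative. Their product is $\varepsilon h(\lambda(\theta))^2/(1+\varepsilon)$, so $R_\varepsilon$ satisfies (i).

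At $p\in D$ we have $\nabla F_\varepsilon(p)=\nabla F(p)/(1+\varepsilon)\ne0$. So the kernel of $R_\varepsilon(p)$ is spanned by a unit vector $v_{\varepsilon,p}$. By (3), the linear forms $u_p^\top P(\lambda)u_p$ and $v_{\varepsilon,p}^\top R_\varepsilon(\lambda)v_{\varepsilon,p}$ are proportional. Their values at $(1,0,0)$ are $-1$ and $1$, so $R_\varepsilon$ satisfies (ii).

The eigenvalues of $R_\varepsilon(0,1,0)$ and $R_\varepsilon(0,0,1)$ are the negatives of the roots of $F_\varepsilon(s,1,0)$ and $F_\varepsilon(s,0,1)$. Thus the nets $R_\varepsilon$ stay bounded. Along a sequence $\varepsilon\to0$, they converge to a net $R_0$ with $\det R_0=F$, and each $v_{\varepsilon,p}$ converges to a unit vector $v_{0,p}\in\ker R_0(p)$.

By Lemma 5 with $e=2r$, the matrices $u_pv_{0,p}^\top$ span a space of dimension at least $\sum_{j<2r}(4r-j)=6r^2+r$. Linear independence is an open condition, so $R=R_\varepsilon$ satisfies (iii) for a small member $\varepsilon$ of the sequence. ∎

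We combine the two nets into the block diagonal net

$$Q(\lambda)=P(\lambda)\oplus R(\lambda)\oplus\lambda_0I_{n+1-8r}\in\mathscr S^{n+1}.$$

**Lemma 8** *For every $\xi\in\mathbb R^{n+1}$ there is $\theta$ with $\xi^\top Q(\lambda(\theta))\xi\ge0$. The vectors with $\xi^\top Q(\lambda)\xi=0$ for all $\lambda$ form exactly $16r^2$ lines, spanned by*

$$\xi_p^\pm=(u_p,\pm v_p,0),\qquad p\in D.$$

*The dyadic products of these vectors span a space of dimension at least $12r^2+2r$.*

*Proof* Let $\xi=(z,w,y)$. The continuous function $\theta\mapsto z^\top Ju(\theta+\pi)$ is multiplied by $-1$ when $\theta$ increases by $2\pi$. So it has a zero $\theta$, and for this $\theta$ we have $\beta=0$ in (5). Thus

$$\xi^\top Q(\lambda(\theta))\xi=\omega_{\tau(\theta),\theta}(z')+w^\top R(\lambda(\theta))w+\tau(\theta)\|y\|^2\ge0 .$$

Suppose that $\xi\ne0$ is a common zero. Then all three terms vanish, so $z=\alpha u(\theta)$, $R(\lambda(\theta))w=0$ and $y=0$. The equation for $\lambda=(1,0,0)$ reads $\|w\|^2=\alpha^2$. Hence $w\ne0$, the point $p=\lambda(\theta)$ belongs to $D$, and $\xi$ is a multiple of $\xi_p^+$ or $\xi_p^-$. Conversely, these vectors are common zeros by Lemma 7(ii).

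If $u_p$ and $u_{p'}$ were proportional for $p\ne p'$, then $F$ would vanish on the projective line through $p$ and $p'$. This is impossible because $F$ is irreducible. So the $16r^2$ lines are distinct.

The sum of $\xi_p^+(\xi_p^+)^\top$ and $\xi_p^-(\xi_p^-)^\top$ is block diagonal, with first block $2u_pu_p^\top$. Their difference has zero diagonal blocks and the off-diagonal block $2u_pv_p^\top$. The sums span at least $6r^2+r$ dimensions, by Lemma 5 applied to the pair $P,P$. The differences span at least $6r^2+r$ further dimensions, by Lemma 7(iii). ∎

We can now prove the main result.

**Theorem 9** *Let $n\ge7$ and $r=\lfloor(n+1)/8\rfloor$. There are an intersection $K\subseteq\mathbb R^n$ of two ellipsoids with a common interior point and a strictly concave quadratic function $f$ with exactly $16r^2$ global minimizers on $K$. The matrices $\hat x\hat x^\top$ of these minimizers generate a polyhedral face of $C^*_{1\times K}$ of dimension at least $12r^2+2r$. In particular,*

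$$c_2(n)\ge12r^2+2r=\tfrac3{16}n^2-O(n).$$

*Proof* We verify the assumptions of Lemma 2 with $\Lambda=\{\lambda(\theta):\theta\in[0,2\pi]\}$.

Choose $\theta^*$ with $\lambda(\theta^*)\notin D$, and put $\mu=(s,\cos\theta^*,\sin\theta^*)$ with $s$ slightly smaller than $\tau(\theta^*)$. Then $R(\mu)$ is positive definite by Lemma 7(i). By (5), the matrix $P(\mu)$ is nonsingular and has exactly one negative eigenvalue. So there are linear coordinates $(x_0,x)$ on $\mathbb R^{n+1}$ in which the quadratic form of $Q(\mu)$ is $\|x\|^2-x_0^2$. In these coordinates put $q_\lambda(x)=\hat x^\top Q(\lambda)\hat x$. Then (a) holds, and (c) follows from Lemma 8.

For (b) we use the net $R_0$ from the proof of Lemma 7. It satisfies $\det R_0=F$ and $R_0(1,0,0)=I$. As $\tau(\theta)$ is the largest root, $R_0(\lambda(\theta))$ is positive semidefinite and singular for every $\theta$. Let $v$ be a unit vector in the kernel of $R_0(\lambda(\theta^*))$, so that $v^\top R_0(\mu)v=s-\tau(\theta^*)$. The linear form

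$$\nu(\lambda)=v^\top R_0(\lambda)v+\frac{\tau(\theta^*)-s}s\,\lambda_0$$

vanishes at $\mu$ and is positive on $\Lambda$.

Lemma 2 now gives $K$ and $f$. Every nonzero common zero of the net satisfies $x_0^2=\|x\|^2$, and hence $x_0\ne0$. So each of the $16r^2$ lines in Lemma 8 contains exactly one vector $\hat x$, and these points $x$ form the set $Z$ of minimizers. Changing coordinates and rescaling the vectors do not affect the dimension spanned by their dyadic products. Lemmas 8 and 1 complete the proof. ∎

In terms of the representation in [9], write $f(x)=\langle A,\hat x\hat x^\top\rangle$. The optimal set of the conic problem

$$\min\{\langle A,Y\rangle:Y\in C^*_{1\times K},\ Y_{11}=1\}$$

is a polytope with $16r^2$ vertices. Almost all of its points have $K$-rank at least $12r^2+2r$, although their rank is at most $n+1$.

## 3 Relations with existing bounds

We now compare Theorem 9 with the two cases considered in [9].

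### 3.1 Problems with one quadratic constraint

Let $K$ be one ellipsoid, without loss of generality the unit ball, and let $Y\in C^*_{1\times K}$. By [18, Proposition 3], $Y$ is a sum of $\operatorname{rank}Y$ dyadic products of nonzero vectors $(\alpha_i,x^i)$ with $\|x^i\|^2\le\alpha_i^2$. All $\alpha_i$ are then nonzero. So the $K$-rank equals the rank, and $c_1(n)=n+1$. Together with (2) and Theorem 9 this gives the order of growth for every $k$.

**Corollary 10** *We have $c_1(n)=n+1$, and $c_k(n)=\Theta(n^2)$ for every $k\ge2$.*

For one ellipsoid, $C^*_{1\times K}$ is the intersection of the positive semidefinite cone with a halfspace [9, Lemma 13]. It therefore has a self-concordant barrier with parameter $n+2$. This order is also lost with a second ellipsoid.

**Corollary 11** *For the set $K$ of Theorem 9, every self-concordant barrier of $C^*_{1\times K}$ has parameter at least $12r^2+2r$.*

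*Proof* We use [17, Theorem 4.3.1]. Let $\bar Y$ be an interior point of a closed convex cone $C$, let $Y_i\in C$, and let $\alpha_i,\beta_i>0$. If $\bar Y-\beta_iY_i\notin\operatorname{int}C$ for all $i$ and $\bar Y-\sum_i\alpha_iY_i\in C$, then every self-concordant barrier of $C$ has parameter at least $\sum_i\alpha_i/\beta_i$.

The cone $C=C^*_{1\times K}$ has interior points because $K$ does. Let $\Phi$ be the polyhedral face from Theorem 9 and let $d=\dim\Phi$. Choose faces $\{0\}=\Phi_0\subsetneq\dots\subsetneq\Phi_d=\Phi$ and matrices $Y_i\in\Phi_i\setminus\Phi_{i-1}$. Choose also linear forms $\varphi_i$ that are nonnegative on $\Phi$, zero on $\Phi_{i-1}$ and positive at $Y_i$.

Fix $\delta>0$ and put $Y=\sum_it^iY_i$. For small $t>0$ and all $i$,

$$\varphi_i\big(Y-(1+\delta)t^iY_i\big)=-\delta t^i\varphi_i(Y_i)+O(t^{i+1})<0 .$$

These $d$ matrices lie in $\operatorname{span}\Phi$ but not in $\Phi$, so they are outside $C$. This remains true if $Y$ is replaced by $\bar Y=Y+Y_0$, where $Y_0\in\operatorname{int}C$ is small. Since $\bar Y-\sum_it^iY_i=Y_0\in C$, the parameter is at least $d/(1+\delta)$. Now let $\delta\to0$. ∎

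The number of minimizers in Theorem 9 has the largest possible order.

**Proposition 12** *If a quadratic function has finitely many global minimizers on an intersection of two ellipsoids in $\mathbb R^n$, then it has at most $n(n+1)+6$ of them.*

*Proof* The minimizers at which both constraints are active form the intersection of three real quadrics. This intersection has no real point at infinity. By [14], an intersection of three quadrics in $\mathbb{RP}^n$ has total Betti number at most $n(n+1)$, which bounds the number of these minimizers.

A minimizer in the interior of one ellipsoid is a local minimizer on the other ellipsoid $E$. By [16], at most one local minimizer on $E$ is not global. The global minimizers on $E$ form the intersection of an affine subspace with $E$ or with its boundary. This set has at most two isolated points, and by the finiteness assumption only isolated points can occur here. So each ellipsoid contributes at most three further minimizers. ∎

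### 3.2 Carathéodory's bound for arbitrary sets

With five ellipsoids, the general bound in (2) has the correct leading term. The construction extends Example 3. It rests on the classical fact that any two points of the moment curve of degree four span an edge of its convex hull.

**Theorem 13** *For $n\ge9$ and $k\ge5$,*

$$\frac{(n+1)(n+2)}2-9(n-3)=\binom{n-7}2\le c_k(n)\le\frac{(n+1)(n+2)}2 .$$

*Proof* By (2) it suffices to prove the lower bound for $k=5$. Let $\Pi$ be the five-dimensional space of real polynomials in $T$ of degree at most four, and put $N=n-7$. We use the variables

$$x=(w,a,b,y)\in\mathbb R^N\times\mathbb R\times\mathbb R\times\Pi^*\cong\mathbb R^n .$$

Let $z=T^2-aT+b$ and define

$$L_zp=zp'-2z'p=z^3\,(p/z^2)',\qquad p\in\Pi .$$

The terms of degree five cancel, so $L_z$ maps $\Pi$ into itself. Its kernel is $\mathbb Rz^2$. With $\rho=2N^2$ and $(p,t)\in\Pi\times\mathbb R$ put

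$$q_{(p,t)}(x)=\sum_{j=1}^Np(j)w_j^2-y(L_zp)+t\big(\|x\|^2-\rho^2\big).$$

This function is quadratic in $x$ and linear in $(p,t)$. Take $\mu=(0,1)$ and $\nu(p,t)=\int_0^1p\,dT$. Let $\Lambda$ consist of the pairs $(g^2,0)$ with $\deg g\le2$ and $\int_0^1g^2\,dT=1$. Conditions (a) and (b) of Lemma 2 are clear. Condition (c) holds because

$$q_{(z^2,0)}(x)=\sum_{j=1}^Nz(j)^2w_j^2\ge0. \tag{6}$$

We obtain an intersection $K$ of five ellipsoids and a quadratic function that is nonnegative on $K$ and vanishes there exactly on the common zero set $Z$. By (6), at every point of $Z$ the vector $w$ has at most two nonzero entries.

Conversely, let $1\le i<j\le N$ and $z=(T-i)(T-j)$, so that $a=i+j$ and $b=ij$. The functional $p\mapsto p(i)+p(j)$ vanishes on $\ker L_z$. It therefore equals $y\circ L_z$ for some $y\in\Pi^*$. The point

$$x^{ij}=\big(\kappa(e_i+e_j),\ a,\ b,\ \kappa^2y\big)$$

is a zero of all $q_{(p,0)}$, for every $\kappa$. Since $a^2+b^2<\rho^2$, we can choose $\kappa>0$ with $\|x^{ij}\|=\rho$. Then $x^{ij}\in Z$.

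Let $Y=\sum_{i<j}\hat x^{ij}(\hat x^{ij})^\top$. In the block of $Y$ that belongs to $w$, all $\binom N2$ entries above the diagonal are positive. By Lemma 1, every decomposition of $Y$ uses only points of $Z$, and each such point contributes to at most one of these entries. So the $K$-rank of $Y$ is $\binom N2$. ∎

## 4 Conclusions

We have determined the order of the number of rank-one terms needed in the set-semidefinite representation over an intersection of $k$ ellipsoids. It is linear in $n$ for $k=1$ and quadratic, in the worst case, for every $k\ge2$. For $k\ge5$ it agrees with Carathéodory's bound for arbitrary sets up to a linear term. The construction for $k=2$ also shows that the largest finite number of global minimizers of a two-trust-region problem is $\Theta(n^2)$, and that the associated cone can require a barrier parameter of order $n^2$.

We have not determined the leading constants for $k=2,3,4$. In these cases our results give $3n^2/16-O(n)\le c_k(n)\le n^2/2+O(n)$.
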